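# Optimal Depth for Exact Sequence Interpolation with Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many blocks a softmax transformer needs to interpolate every dataset of sequences in $\mathbb R^d$, $d\ge2$, whose outputs have total length $M$. For ReLU feed-forward layers of any width $p\ge1$, the answer is $\big(M/2+\Theta(\min\{d,M\})\big)/p$, up to an absolute additive constant. The upper bound holds for all input lengths and temperatures and uses only two self-attention layers. At width four, it lowers the bound $2M+3N$ of Alcalde, Fantuzzi and Zuazua for $N$ sequences to $M/8+\mathcal O(d)$, and the constant $1/8$ is optimal. For hardmax attention we obtain the leading term within a factor $1+1/d$. We also show that causal softmax transformers interpolate with a complexity independent of the input lengths, which answers a question of the same authors. The main tool is a construction in which each neuron stores $2d$ real numbers, the most that a dimension count allows.

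**Keywords:** Transformers, Self-Attention, Exact Interpolation, Optimal Depth, Causal Masking

## 1 Introduction

A transformer [1] alternates feed-forward layers, which treat tokens separately, with self-attention layers, which couple them. A basic measure of its expressivity is the size it needs to fit a finite dataset without error.

Alcalde, Fantuzzi and Zuazua [2] showed that this size can be bounded independently of the input lengths. For $N$ sequences with real vector-valued outputs of total length $M$, they use width four and $2M+2N+1$ hardmax blocks or $2M+3N$ softmax blocks. Up to $2N-1$ of these blocks use attention. They ask whether a lower complexity is possible, and whether independence of the input lengths can survive causal masking [2, §7.2]. We answer both questions for their architecture.

### 1.1 Summary of contributions

- *Optimal depth at every width.* For softmax transformers we find the worst-case depth, including its leading constant and the order of its second term.
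- *Two attention layers.* One layer separates the sequences and one collapses them. Both have a single head and an attention matrix of rank at most one.
- *Asymptotically one parameter per constraint.* The softmax interpolant is described by $dM+\mathcal O(d^2)$ real numbers and satisfies $dM$ independent scalar constraints.
- *Causal attention.* Masking does not force the complexity to grow with the input lengths.

### 1.2 Problem statement

Write $[n]=\{1,\dots,n\}$. A dataset consists of inputs $X^j=(x^j_1,\dots,x^j_{n^j})$ and outputs $Y^j=(y^j_1,\dots,y^j_{m^j})$, $j\in[N]$, with tokens in $\mathbb R^d$ and $1\le m^j\le n^j$. We set $M=\sum_j m^j$ and denote the $i$-th token of $\mathrm T(X)$ by $\mathrm T_i(X)$.

**Problem 1.1 (Exact interpolation).** Find a transformer $\mathrm T$ such that, for all $j\in[N]$,
$$\mathrm T_i(X^j)=y^j_i\quad(i\le m^j),\qquad \mathrm T_i(X^j)\in Y^j\quad(i>m^j).$$

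This implies the equality of sets $\mathrm T(X^j)=Y^j$ required in [2]. In addition, it prescribes which token produces each output. Our hypotheses are those of [2].

**Assumption 1.2.** The inputs are pairwise distinct as sets, and no token is repeated within an input or within an output.

### 1.3 Main results

A *neuron* is a hidden unit of a feed-forward layer. An attention layer is *active* if it is not the identity. The architecture is recalled in Section 2.

**Theorem 1.3 (Hardmax transformers).** *Let $d\ge2$ and $p\ge1$. Under Assumption 1.2, Problem 1.1 is solved by a hardmax transformer of width at most $p$ with at most two active attention layers, at most*
$$K_{\rm hard}=\min\Big\{\frac M2+\frac N{2d}+68d,\ \frac{5M+N}4\Big\}+82$$
*neurons, and at most $K_{\rm hard}/p+40$ blocks.*

**Theorem 1.4 (Softmax transformers).** *Let $d\ge2$, $p\ge1$ and $\tau>0$. Under Assumption 1.2, Problem 1.1 is solved by a softmax transformer of temperature $\tau$ and width at most $p$ with at most two active attention layers, at most*
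$$K_{\rm soft}=\min\Big\{\frac M2+52d,\ \frac{5M}4\Big\}+45$$
*neurons, and at most $K_{\rm soft}/p+29$ blocks.*

The term $M/2$ cannot be lowered, even if only equality of sets is required.

**Theorem 1.5 (Lower bounds).** *Fix $d\ge2$, the inputs and the output lengths. For almost every choice of output tokens in $\mathbb R^{dM}$, the following holds for every hardmax or softmax transformer with $K$ neurons and $L_{\rm att}$ active attention layers such that $\mathrm T(X^j)=Y^j$ as sets for all $j$.*

1. *$K\ge M/2-2L_{\rm att}-1/4$.*
2. *If the inputs are the one-token sequences $X^j=(je_1)$, $j\in[M]$, then $K\ge M/2+\min\{d,M\}/6-1/2$, whatever the value of $L_{\rm att}$.*

Let $L^\star(M,d,p)$ be the least number of softmax blocks of width at most $p$ that suffices for all datasets satisfying Assumption 1.2 with total output length $M$. Since $L$ blocks contain at most $pL$ neurons, Theorems 1.4 and 1.5 give the following.

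**Corollary 1.6 (Optimal depth).** *For all $M,p\ge1$ and $d\ge2$,*
$$\frac{M}{2p}+\frac{\min\{d,M\}}{6p}-\frac12\ \le\ L^\star(M,d,p)\ \le\ \frac{M}{2p}+\frac{52\min\{d,M\}}{p}+74 .$$

For the width $p=4$ used in [2], the bounds compare as follows.

| | Alcalde–Fantuzzi–Zuazua | This paper |
|---|---|---|
| Hardmax blocks | $2M+2N+1$ | $(M+N/d)/8+\mathcal O(d)$ |
| Softmax blocks | $2M+3N$ | $M/8+\mathcal O(d)$ |
| Active attention layers | $2N-1$ | $2$ |

The additive constants have not been optimized. Even so, the second entry of each minimum makes both block counts smaller than those of [2] in every dimension once $M\ge35$.

Our last result concerns causal attention. Let $\mathcal P$ be the set of nonempty ordered prefixes of the inputs. A causal transformer's output at a position depends only on the prefix ending there. Any attainable list of targets is therefore a function $y:\mathcal P\to\mathbb R^d$. Call a prefix a *change point* if it has length one, or if deleting its last token changes the value of $y$.

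**Theorem 1.7 (Causal transformers).** *Let $d\ge2$, $p,M\ge1$ and $\tau>0$, and suppose no token is repeated within an input. In each case below, a causal softmax transformer of width at most $p$, with at most $K$ neurons and $K/p+29$ blocks, satisfies $\mathrm T_i(X^j)=y(x^j_1,\dots,x^j_i)$ for all $i,j$.*

1. *If $y$ equals a fixed vector $y_0$ outside a set of at most $M$ prefixes, one can take $K=K_{\rm soft}$ and two active attention layers.*
2. *If $y$ has at most $M$ change points, one can take $K=13M/4+45$ and three active attention layers.*

The masked problem of [2, §7.2.4] asks for the output $y^j_{\min\{i,m^j\}}$ at position $i$. It is treated there with $\mathcal O(Nn)$ blocks for inputs of length $n$. If these targets agree on common prefixes, as they must, they have at most $\sum_jm^j$ change points. The second case thus removes the dependence on $n$.

### 1.4 Related work

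The closest work is [2], and we keep its outline of separation, leader selection, collapse and interpolation. Our separation steps adapt known ideas. Giving each token a label that identifies its context goes back to Yun et al. [3]. Kajitsuka and Sato [4] achieve this with one rank-one softmax layer, and Madden, Fox and Thrampoulidis [5] do so by an analyticity argument. For hardmax attention we use the observation of [6] that an average involving at most $N$ marked tokens distinguishes $N$ sequences.

Sublinear parameter counts are possible for finitely many labels and well-separated tokens [6, 7], but Theorem 1.5 excludes them for real outputs. Geshkovski, Rigollet and Ruiz-Balet [8] interpolate between measures. Marcotte and Bruna [9] recently obtained exact interpolation between sequences of equal length using attention alone, with a causal version under constraints on the first tokens. Their construction gives no bound on the depth. As in their work, we remove a small error by local invertibility.

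For point data, the control constructions for neural ODEs [10, 11, 12] use a number of neurons linear in the number $N$ of points. For general data, [11] uses $2\lceil N/p\rceil$ layers of width $p$ and [12] uses $2N$ neurons. Hernández and Zuazua [13] show that depth of order $N$ is optimal for narrow perceptrons with arbitrary targets. Dimension counting is a standard source of lower bounds [2, 5, 14]. The idea of fitting two scalar values with one unit appears in Sontag's work on sigmoidal networks [15].

To our knowledge, the new ingredients are the fitting of two *vectors* per ReLU neuron, the removal of arbitrarily many unwanted tokens at no further cost, and the exact softmax collapse in a single layer.

### 1.5 Parameter complexity

A neuron has $2d+1$ weights, one of which can be normalized because the ReLU is homogeneous. All residual coefficients in our feed-forward layers are $0$ or $1$, and our attention layers involve $\mathcal O(1)$ scalars. The transformer of Theorem 1.4 is therefore described by $dM+\mathcal O(d^2)$ real parameters. For fixed $d$, this meets the dimension bound $dM$ noted in [2] with prefactor one.

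### 1.6 Organization of the paper

Section 2 fixes the architecture, and Section 3 contains the feed-forward constructions. Sections 4–7 prove the four theorems in order. Section 8 lists what remains open.

## 2 The transformer architecture

We use the model of [2]. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$, and $x^{(c)}$ is the $c$-th coordinate of $x$.

### 2.1 Feed-forward layers

With $\sigma(t)=\max\{t,0\}$, a feed-forward (FF) layer of width $q$ applies to each token the map
$$x\mapsto\eta x+\sum_{i=1}^q w_i\,\sigma(\langle u_i,x\rangle+b_i),\qquad \eta,b_i\in\mathbb R,\quad u_i,w_i\in\mathbb R^d .$$
Each summand is a neuron.

### 2.2 Self-attention layers

A self-attention (SA) layer has parameters $\rho,\alpha\in\mathbb R$ and $A=\xi I+uv^\top$. It acts by
$$x_i\mapsto\rho x_i+\alpha\sum_l\pi_{il}x_l .$$
For softmax attention, the probability vector $(\pi_{il})_l$ is proportional to $\exp(\langle Ax_i,x_l\rangle/\tau)$. For hardmax attention, it is uniform on the indices maximizing $\langle Ax_i,x_l\rangle$. In a causal layer, both the sum and the normalization run over $l\le i$. The choice $\rho=1$, $\alpha=0$ gives the identity.

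### 2.3 The transformer

A block is an FF layer followed by an SA layer, and a transformer is a composition of blocks. In our constructions, every SA layer that is not mentioned is the identity.

## 3 Useful technical results

The width $p$ is fixed from now on. This section leads to two results. Proposition 3.7 assigns prescribed scalars to $M$ tokens with about $M/(2d)$ neurons. Proposition 3.8 turns $M$ scalars into prescribed vectors with about $(d-1)M/(2d)$ neurons.

### 3.1 Counting layers

A *stage of size $K$* is a composition of at most $\lceil K/p\rceil$ FF layers of width at most $p$, with at most $K$ neurons in total, followed by a translation. A map has *cost $(K,J)$* if, on the bounded set where it is used, it is a composition of at most $J$ stages of total size at most $K$.

A translation that precedes an FF layer can be moved behind it by changing the biases, and it disappears if $\eta=0$. A map of cost $(K,J)$ therefore consists of at most $K/p+J$ layers and one pending translation. When that translation has to be carried out, one neuron with $u=0$ and $b=1$ does so, at cost $(1,1)$.

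All piecewise linear functions below are continuous.

**Lemma 3.1.** *Each of the following maps is a stage of size $K$.*

1. *$x\mapsto x+\sum_{i\le K}w_i\sigma(\langle u_i,x\rangle+b_i)$, where $\langle u_i,w_l\rangle=0$ for $i\ne l$.*
2. *$x\mapsto x+\chi(x^{(1)})$, where $\chi:\mathbb R\to e_1^\perp$ is piecewise linear, has at most $K$ breakpoints and is constant near $-\infty$.*
3. *On a bounded set, a map that applies to each of $K$ coordinates an affine function, a function $|\cdot-\beta|$, or $\sigma$.*
4. *A map that applies to the first coordinate an increasing piecewise linear bijection $h$ of $\mathbb R$ with at most $K$ breakpoints and slope one near $-\infty$.*

*Proof.* In (1), no neuron changes the argument of another, so the neurons can be distributed freely over consecutive layers. Up to translations, (2) and (3) are cases of (1). For (3), use $|t|=t+2\sigma(-t)$, $\sigma(t)=t+\sigma(-t)$, and $t=\sigma(t+C)-C$ for large $C$.

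For (4), translate so that $h(t)=t$ near $-\infty$. If $h$ has at most $p$ breakpoints, one layer suffices. Otherwise, let $h_1$ agree with $h$ up to the $(p+1)$-th breakpoint and continue with unchanged slope. Then $h_1$ is given by one layer, and $h\circ h_1^{-1}$ is of the same type as $h$ with $p$ fewer breakpoints. Conclude by induction. ∎

### 3.2 Zigzag functions and stability

Consider $f(t)=\sum_{i=1}^k\omega_i\sigma(t-b_i)$, and points $t_l$ different from the knots $b_i$. The Jacobians of $(f(t_l))_l$ with respect to $\omega$ and $b$ are
$$R=\big(\sigma(t_l-b_i)\big)_{l,i},\qquad Q=\big(-\omega_i\mathbf 1_{t_l>b_i}\big)_{l,i}.$$
Call $\omega$ *alternating* if the slopes $\mu_i=\omega_1+\dots+\omega_i$ satisfy $(-1)^{i+1}\mu_i>0$ for all $i$. In that case no $\omega_i$ vanishes.

**Lemma 3.2 (Zigzags).**

1. *Given $t_1<\dots<t_{2k}$, there are an alternating $\omega$ and knots different from the $t_l$ such that $f^{-1}(\{1,2\})=\{t_1,\dots,t_{2k}\}$ and the square matrix $[R\ \,Q]$ is invertible.*
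2. *Given $t_1<\dots<t_k$ and an alternating $\omega$, there are knots different from the $t_l$ such that $f(t_l)=1$ for all $l$ and both $R$ and $Q$ are invertible.*

*Proof.* (1) Let $f_i$ be the affine function whose values at $(t_{2i-1},t_{2i})$ are $(1,2)$ for odd $i$ and $(2,1)$ for even $i$. Let $\mu_i$ be its slope, and put $\mu_0=0$ and $\omega_i=\mu_i-\mu_{i-1}$.

Let $b_1<t_1$ be the zero of $f_1$. For $i\ge2$, we have $f_{i-1}(t_{2i-2})=f_i(t_{2i-1})$ and the two slopes have opposite signs. The graphs therefore cross at some $b_i\in(t_{2i-2},t_{2i-1})$. Then $f=0$ to the left of $b_1$, and $f=f_i$ on $[b_i,b_{i+1})$, where $b_{k+1}=\infty$. This identifies $f^{-1}(\{1,2\})$.

For nearby parameters, $f(t)=\sum_{l\le i}(\omega_lt-\omega_lb_l)$ at $t=t_{2i-1}$ and $t=t_{2i}$. The $2k$ values are thus an invertible linear function of $(\omega_i,\omega_ib_i)_i$. The latter are local coordinates because $\omega_i\ne0$.

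(2) Take $b_1=t_1-1/\mu_1$ and, for $i\ge2$,
$$b_i=\frac{|\mu_{i-1}|t_{i-1}+|\mu_i|t_i}{|\mu_{i-1}|+|\mu_i|}\in(t_{i-1},t_i).$$
Then $f(t_1)=1$ and $f(t_i)-f(t_{i-1})=\mu_{i-1}(b_i-t_{i-1})+\mu_i(t_i-b_i)=0$. The matrices $R$ and $Q$ are triangular, with nonzero diagonal entries $t_i-b_i$ and $-\omega_i$. ∎

We also need a standard consequence of Brouwer's fixed point theorem.

**Lemma 3.3 (Stability).** *Let $H$ be a $C^1$ map from a neighborhood of $\zeta^0\in\mathbb R^n$ to $\mathbb R^n$, with $DH(\zeta^0)$ invertible. Let $H_\varepsilon$ be continuous and converge to $H$ uniformly near $\zeta^0$ as $\varepsilon\to0$. Then, for small $\varepsilon$, there are points $\zeta_\varepsilon\to\zeta^0$ with $H_\varepsilon(\zeta_\varepsilon)=H(\zeta^0)$.*

*Proof.* By the inverse function theorem, we may assume that $\zeta^0=0$ and that $H$ is the identity on a closed ball centered at $0$. The map $\zeta\mapsto\zeta-H_\varepsilon(\zeta)$ sends this ball into a concentric ball whose radius tends to zero. Take $\zeta_\varepsilon$ to be a fixed point. ∎

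### 3.3 Sharing neurons between intervals

A neuron has only one knot on a given line. If we cut the line into intervals and move them to different places in $\mathbb R^d$, the same neuron can have independent knots on $d$ of them.

A *layout* consists of:

- disjoint compact intervals $I_1<\dots<I_G$;
- anchors $a_1,\dots,a_G\in\mathbb R^d$ with $a_1^{(1)}\le\dots\le a_G^{(1)}$;
- shears $E_g=I+q_gr_g^\top$ with $\langle e_1,q_g\rangle=\langle r_h,q_g\rangle=0$ for all $g,h$;
- finitely many linear forms $\ell_s$, $s\in\Sigma$, with $\ell_s(a_g)\le0$ for all $g$.

Writing $\Gamma_s=\{g:\ell_s(a_g)=0\}$, we require that the anchors $(a_g)_{g\in\Gamma_s}$ be affinely independent and that $\ell_s(E_ge_1)=1$ for $g\in\Gamma_s$.

Fix $k\ge1$. Let $\theta$ collect vectors $w_{s,i}\in\mathbb R^d$ and knots $b_{s,i,g}\in\mathbb R$, for $s\in\Sigma$, $i\in[k]$ and $g\in\Gamma_s$. Define
$$F(t;\theta)=E_g^{-1}\sum_{s:\,g\in\Gamma_s}\ \sum_{i=1}^k w_{s,i}\,\sigma(t-b_{s,i,g})\qquad(t\in I_g).\tag{3.1}$$

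**Lemma 3.4 (Realizing a layout).** *There are maps $\Psi_{\varepsilon,\theta}$, $\varepsilon>0$, of cost $(|\Sigma|k+16G,\,7)$ such that $\Psi_{\varepsilon,\theta}(x)$ is continuous in $(x,\theta)$ and*
$$\Psi_{\varepsilon,\theta}(te_1)=te_1+\varepsilon F(t;\theta)+\mathcal O(\varepsilon^2)\qquad(\varepsilon\to0),$$
*uniformly for $t\in\bigcup_gI_g$ and $\theta$ in a bounded set.*

*Proof.* *Moving the intervals.* Choose numbers $\vartheta_0<I_1<\vartheta_1<\dots<I_G<\vartheta_G$. Let $O_g$ be a compact convex neighborhood of $I_ge_1$ inside the slab $\vartheta_{g-1}<x^{(1)}<\vartheta_g$. We construct a homeomorphism $\Phi$ such that
$$\Phi(x)=E_gx+a_g/\varepsilon\qquad(x\in O_g).\tag{3.2}$$

For a small fixed $\delta>0$, the function
$$D_{h,g}(x)=\delta^{-1}\big[\sigma(x^{(1)}-\vartheta_h+\delta\langle r_g,x\rangle)-\sigma(x^{(1)}-\vartheta_h)\big]$$
equals $\langle r_g,x\rangle\mathbf 1_{x^{(1)}>\vartheta_h}$ on $O_1\cup\dots\cup O_G$. Put $\gamma=\sum_gq_g(D_{g-1,g}-D_{g,g})$. Then $x+\gamma(x)=E_gx$ on $O_g$. By the orthogonality conditions, the maps $x\mapsto x\pm\gamma(x)$ are inverse to each other. They are stages of size $4G$ by Lemma 3.1(1), and they preserve $x^{(1)}$.

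Next, add the component of $a_g/\varepsilon$ orthogonal to $e_1$ by Lemma 3.1(2), and then its component along $e_1$ by Lemma 3.1(4). In both cases the displacement is a function of $x^{(1)}$. We interpolate it linearly between the projections of consecutive sets $O_g$ and keep it constant at both ends, which takes fewer than $2G$ breakpoints. The ordering of the anchors makes the last map increasing. Both maps have inverses of the same form.

This gives (3.2), and $\Phi$ and $\Phi^{-1}$ each have cost $(8G,3)$.

*The shared neurons.* For $g\in\Gamma_s$, fix an affine function $\lambda_{s,g}$ that equals $1$ at $a_g$ and $0$ at the other anchors of $\Gamma_s$. Put $\beta_{s,i}=\sum_{g\in\Gamma_s}b_{s,i,g}\lambda_{s,g}$. Distribute the $|\Sigma|k$ neurons
$$x\mapsto\varepsilon\,w_{s,i}\,\sigma\big(\ell_s(x)-\beta_{s,i}(\varepsilon x)\big)$$
over $\lceil|\Sigma|k/p\rceil$ layers with $\eta=1$, and call the resulting stage $\Xi$.

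At a point $x=a_g/\varepsilon+tE_ge_1+\mathcal O(\varepsilon)$ with $t\in I_g$, the argument of $\sigma$ is
$$\ell_s(a_g)/\varepsilon+t\,\ell_s(E_ge_1)-\beta_{s,i}(a_g)+\mathcal O(\varepsilon).$$
If $g\in\Gamma_s$, this equals $t-b_{s,i,g}+\mathcal O(\varepsilon)$. Otherwise it is negative for small $\varepsilon$. Each layer therefore moves $x$ by $\mathcal O(\varepsilon)$, so the same computation applies to the next layer. Summing the displacements,
$$\Xi(\Phi(te_1))=a_g/\varepsilon+E_g\big(te_1+\varepsilon F(t;\theta)+\mathcal O(\varepsilon^2)\big).$$
The point in parentheses lies in $O_g$ for small $\varepsilon$. By (3.2), we can take $\Psi_{\varepsilon,\theta}=\Phi^{-1}\circ\Xi\circ\Phi$. ∎

We now give two layouts in which no parameter is wasted. Say that $\theta^0$ *avoids* a finite set $S_0$ if no point of $S_0\cap I_g$ is one of its knots $b_{s,i,g}$. If $t\in S_0$ is interior to an interval, $F$ is then smooth near $(t,\theta^0)$.

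**Lemma 3.5 (One coordinate).** *Let $S_0\subset S\subset\mathbb R$ be finite, with $|S_0|=2dk$. There are a layout with $|\Sigma|=1$ and $G=d$, whose intervals contain $S$ in their interiors, and a parameter $\theta^0$ avoiding $S_0$, such that:*

1. *for $t\in S$, we have $F^{(2)}(t;\theta^0)\in\{1,2\}$ if and only if $t\in S_0$;*
2. *the map $\theta\mapsto(F^{(2)}(t;\theta))_{t\in S_0}$ has invertible differential at $\theta^0$.*

*Proof.* Choose the intervals so that each contains $2k$ points of $S_0$. Take
$$\ell(x)=x^{(1)},\qquad a_1=0,\quad a_g=e_g\ \ (g\ge2),\qquad E_2=I,\quad E_g=I+e_2e_g^\top\ \ (g\ne2).$$
This is a layout with $\Gamma=[d]$. On $I_g$,
$$F^{(2)}(t;\theta)=\sum_i\omega_{i,g}\,\sigma(t-b_{i,g}),$$
where $\omega_{i,2}=w_i^{(2)}$ and $\omega_{i,g}=w_i^{(2)}-w_i^{(g)}$ for $g\ne2$. The map $w_i\mapsto(\omega_{i,g})_{g\in[d]}$ is a linear isomorphism. The $d$ intervals therefore carry independent parameters, and we apply Lemma 3.2(1) on each. ∎

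**Lemma 3.6 (All coordinates but one).** *Let $S_0\subset\mathbb R$ with $|S_0|=2dk$. There are a layout with $|\Sigma|=d-1$ and $G\le2d$, whose intervals contain $S_0$ in their interiors, and a parameter $\theta^0$ avoiding $S_0$, such that*
$$\theta\mapsto\big(F^{(c)}(t;\theta)\big)_{t\in S_0,\ 2\le c\le d}$$
*has invertible differential at $\theta^0$, and all its components at $\theta^0$ belong to $\{0,1,2\}$.*

*Proof.* For $d=2$, use Lemma 3.5. Let $d\ge3$ and $\Sigma=\{2,\dots,d\}$.

*The layout.* Label $2d-1$ intervals from left to right by
$$\mathsf V_d,\dots,\mathsf V_2,\ \mathsf B,\ \mathsf P_2,\dots,\mathsf P_d .$$
Choose them so that $\mathsf B$ contains $2k$ points of $S_0$ and every other interval contains $k$ points. Put $\ell_s(x)=x^{(1)}+x^{(s)}$. Since $(x^{(1)},\ell_2,\dots,\ell_d)$ are linear coordinates on $\mathbb R^d$, the following table defines the anchors and shears.

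| $g$ | $a_g^{(1)}$ | $\ell_s(a_g)$ | $E_g$ |
|---|---|---|---|
| $\mathsf V_c$ | $-c$ | $0$ if $s=c$, otherwise $-1$ | $I$ |
| $\mathsf B$ | $0$ | $0$ | $I$ |
| $\mathsf P_c$ | $c$ | $-1$ if $s=c$, otherwise $0$ | $I+e_ce_1^\top$ |

Thus $\Gamma_s=\{\mathsf B,\mathsf V_s\}\cup\{\mathsf P_c:c\ne s\}$ has $d$ elements, and $\ell_s(E_ge_1)=1$ for $g\in\Gamma_s$.

To check affine independence, note that $a_{\mathsf B}=0$ and suppose $\nu a_{\mathsf V_s}+\sum_{c\ne s}\nu_ca_{\mathsf P_c}=0$. Applying $\ell_c$ gives $\nu_c=-\nu$. The first coordinate then gives $\nu\sum_{c\in\Sigma}c=0$, so all coefficients vanish.

The number of parameters is $2dk(d-1)$, which equals the number of components of the map.

*The base point.* Lemma 3.2(1), applied to the points in $\mathsf B$, gives an alternating $\omega$ and knots $b_{i,\mathsf B}$. With this $\omega$, Lemma 3.2(2) gives knots $b_{i,g}$ for each other interval. Denote the corresponding matrices by $R_g$ and $Q_g$. Define $\theta^0$ by
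$$w_{s,i}=\omega_ie_s,\qquad b_{s,i,g}=b_{i,g}.$$
We have $E_g^{-1}e_s=e_s$ for $s\in\Sigma$. Hence, on $S_0\cap I_g$, the function $F^{(c)}(\cdot;\theta^0)$ takes values in $\{1,2\}$ if $g\in\Gamma_c$ and vanishes otherwise.

*The differential.* Write a variation of $\theta$ as vectors $\dot w_s^{(c)},\dot b_{s,g}\in\mathbb R^k$, indexed by $i$. By (3.1), the variation of $F^{(c)}$ on $S_0\cap I_g$, for $c\in\Sigma$, is
$$R_g\sum_{s:\,g\in\Gamma_s}\big(\dot w_s^{(c)}-\mathbf 1_{g=\mathsf P_c}\,\dot w_s^{(1)}\big)+\mathbf 1_{g\in\Gamma_c}\,Q_g\dot b_{c,g}.\tag{3.3}$$
Suppose all these expressions vanish. We use them in four steps.

1. Take $g=\mathsf V_s$ and $c\ne s$. This gives $\dot w_s^{(c)}=0$ for all distinct $s,c\in\Sigma$.
2. Take $g=\mathsf P_c$. By step 1, $\sum_{s\ne c}\dot w_s^{(1)}=0$ for every $c\in\Sigma$. The vectors $\dot w_s^{(1)}$ are therefore all equal, and they vanish because $|\Sigma|\ge2$.
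3. Take $g=\mathsf B$. By step 1, $R_{\mathsf B}\dot w_c^{(c)}+Q_{\mathsf B}\dot b_{c,\mathsf B}=0$. Hence $\dot w_c^{(c)}=\dot b_{c,\mathsf B}=0$.
4. Now $\dot w=0$. For $g\in\Gamma_c\setminus\{\mathsf B\}$, (3.3) reduces to $Q_g\dot b_{c,g}=0$, so $\dot b_{c,g}=0$.

The differential is injective and square, hence invertible. ∎

### 3.4 Encoding and decoding

The last two lemmas give exact control of small deviations from the values $0,1,2$. Two absolute values suffice to remove these base values. The deviations can then be magnified to any size.

**Proposition 3.7 (Encoding).** *Let $S\subset\mathbb R$ be finite, and let $z:S\to[0,\infty)$ be nonzero at no more than $M$ points, where $M\ge1$. For each $r\in\{2,d\}$ there is a map $\Psi$ of cost*
$$\big(\lceil M/(2r)\rceil+16r+4,\ 11\big)$$
*such that $\Psi(te_1)^{(2)}=z(t)$ for all $t\in S$, and $t\mapsto\Psi(te_1)^{(1)}$ is injective on $S$.*

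*Proof.* A network on $\mathbb R^2$ extends to $\mathbb R^d$ by padding its weights with zeros, so it suffices to treat $r=d$. Put $k=\lceil M/(2d)\rceil$. After adding points with $z=0$ if necessary, choose $S_0\subset S$ with $2dk$ elements containing the support of $z$.

Take the layout and parameter $\theta^0$ of Lemma 3.5, and fix $Z>\max z$. By Lemma 3.4, the maps
$$H_\varepsilon(\theta)=\big(\varepsilon^{-1}\Psi_{\varepsilon,\theta}(te_1)^{(2)}-\varepsilon(Z-z(t))\big)_{t\in S_0}$$
converge locally uniformly to $(F^{(2)}(t;\theta))_{t\in S_0}$. Lemma 3.3 gives $\theta_\varepsilon\to\theta^0$ such that $\psi_\varepsilon(t)=\varepsilon^{-1}\Psi_{\varepsilon,\theta_\varepsilon}(te_1)^{(2)}$ satisfies
$$\psi_\varepsilon(t)=F^{(2)}(t;\theta^0)+\varepsilon(Z-z(t))\qquad(t\in S_0).$$
For $t\in S\setminus S_0$, the value $\psi_\varepsilon(t)$ converges to a number outside $\{1,2\}$.

After $\Psi_{\varepsilon,\theta_\varepsilon}$, apply to the second coordinate the function
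$$u\mapsto\sigma\Big(Z-\varepsilon^{-2}\big|\,|u-3\varepsilon/2|-\varepsilon/2\,\big|\Big),$$
which has cost $(4,4)$ by Lemma 3.1(3). That coordinate becomes
$$\sigma\big(Z-\varepsilon^{-1}\operatorname{dist}(\psi_\varepsilon(t),\{1,2\})\big).$$
For small $\varepsilon$, this equals $z(t)$ on $S_0$ and $0$ on $S\setminus S_0$. The first coordinate is $t+\mathcal O(\varepsilon)$, which is injective on $S$ for small $\varepsilon$. ∎

The cost does not depend on $|S|$. This is why the input lengths do not enter our bounds.

**Proposition 3.8 (Decoding).** *Let $Y\subset\mathbb R^d$ have at most $M$ points, where $M\ge1$. There are an injection $\iota:Y\to(1,2)$ and a map $\Lambda$ with $\Lambda(\iota(y)e_1)=y$ for all $y\in Y$. The cost of $\Lambda$ can be taken to be either*
$$\big((d-1)\lceil M/(2d)\rceil+35d,\ 12\big)\qquad\text{or}\qquad(M+2,\ 3).$$

*Proof.* For the first bound, enlarge $Y$ to $2dk$ points, where $k=\lceil M/(2d)\rceil$. In both cases, choose $u\perp e_1$ such that the numbers $t_y=y^{(1)}+\langle u,y\rangle$ are distinct. This excludes only finitely many proper affine subspaces of $e_1^\perp$.

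It suffices to map some points $\tilde t_ye_1$ to $\hat y=(t_y,y^{(2)},\dots,y^{(d)})$. Indeed, one neuron applied beforehand sends suitable points of $(1,2)e_1$ affinely to the points $\tilde t_ye_1$. One neuron applied afterwards implements $x\mapsto x-\langle u,x\rangle e_1$ on bounded sets, up to a translation, and sends $\hat y$ to $y$. These two steps have cost $(2,2)$. The map $\iota$ is injective because $\iota(y)$ determines $y$.

For the second bound, take $\tilde t_y=t_y$ and apply Lemma 3.1(2) to a piecewise linear interpolant. This is the usual construction with one neuron per point, as in [11].

For the first bound, apply Lemma 3.6 to $S_0=\{t_y:y\in Y\}$, and put $n_{y,c}=F^{(c)}(t_y;\theta^0)\in\{0,1,2\}$. We treat both $(\tilde t_y)_y$ and $\theta$ as unknowns. Let $H_\varepsilon$ have the components
$$\Psi_{\varepsilon,\theta}(\tilde t_ye_1)^{(1)},\qquad \varepsilon^{-1}\Psi_{\varepsilon,\theta}(\tilde t_ye_1)^{(c)}+(-1)^{n_{y,c}}\varepsilon y^{(c)}\qquad(y\in Y,\ 2\le c\le d).$$
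Near $((t_y)_y,\theta^0)$, it converges uniformly to the map with components $\tilde t_y$ and $F^{(c)}(\tilde t_y;\theta)$. The differential of this limit is block triangular, and it is invertible at that point by Lemma 3.6. For small $\varepsilon$, Lemma 3.3 gives $(\tilde t_y)_y$ and $\theta$ with
$$\Psi_{\varepsilon,\theta}(\tilde t_ye_1)^{(1)}=t_y,\qquad \varepsilon^{-1}\Psi_{\varepsilon,\theta}(\tilde t_ye_1)^{(c)}=n_{y,c}+(-1)^{n_{y,c}+1}\varepsilon y^{(c)}.$$

The function $\varphi(v)=\big||v-3/2|-1\big|-1/2$ satisfies
$$\varphi(n+h)=(-1)^{n+1}h\qquad(n\in\{0,1,2\},\ |h|\le1/2).$$
For small $\varepsilon$, applying $v\mapsto\varepsilon^{-1}\varphi(v/\varepsilon)$ to coordinates $2,\dots,d$ therefore produces $\hat y$. This takes two absolute values and one affine function per coordinate, at cost $(3(d-1),3)$.

The total size is at most $2+(d-1)k+32d+3(d-1)\le(d-1)k+35d$. The number of stages is $2+7+3=12$. ∎

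## 4 Proof of Theorem 1.3

### 4.1 Proof strategy

Apply Proposition 3.8 to the set of all output tokens, and write $\iota^j_i=\iota(y^j_i)\in(1,2)$. By relabeling the first $m^j$ input and output tokens together, we may assume that $\iota^j_1$ is the smallest code in sequence $j$. It suffices to reach the following state:

> **(C)** In sequence $j$, token $i$ equals $\iota^j_ie_1$ for $i\le m^j$, and every other token equals one of these.

We call the first $m^j$ tokens *leaders* and proceed in four steps.

1. **Separation.** All $\sum_jn^j$ tokens are sent to distinct points of the first axis.
2. **Leader selection.** The leaders receive prescribed values, and all other tokens receive one common value.
3. **Collapse.** One attention layer produces (C).
4. **Interpolation.** The map $\Lambda$ turns the codes into outputs.

Fix $r\in\{2,d\}$ for all uses of Proposition 3.7.

### 4.2 Separation

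For generic $u$ and large $b$, the layer
$$x\mapsto\sigma(\langle u,x\rangle+b)\,e_1\tag{4.1}$$
maps a given finite set injectively to the positive first axis. Apply it to the input tokens. The inputs become pairwise distinct sets $S^j\subset(0,\infty)$. Let $S$ be their union.

Following the idea of [6], consider the matrix whose rows are the distinct vectors $\mathbf 1_{S^j}/n^j\in\mathbb R^S$. Choose at most $N$ columns that span its column space. The rows remain distinct when restricted to these columns. For a generic $z\ge0$ supported on them, the means $\frac1{n^j}\sum_{t\in S^j}z(t)$ are therefore distinct.

Apply Proposition 3.7 to $z$, carry out the pending translation, and use an SA layer with $\rho=1$ and $A=0$. Token $t$ of sequence $j$ becomes
$$\Psi(te_1)+\frac{\alpha}{n^j}\sum_{t'\in S^j}\Psi(t'e_1).$$
For small $\alpha>0$, different values of $t$ give different first coordinates. The same $t$ in different sequences gives different second coordinates. All tokens are now distinct, and a second layer (4.1) returns them to the first axis.

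This step has cost $(\lceil N/(2r)\rceil+16r+7,\ 14)$.

### 4.3 Leader selection

For $i\le m^j$, define the positive numbers
$$v^j_i=\begin{cases}\iota^j_i+1&\text{if }m^j<n^j,\\ \iota^j_i-\iota^j_1/2&\text{if }m^j=n^j.\end{cases}$$
Apply Proposition 3.7 with $z=v^j_i+1$ at the leaders and $z=0$ elsewhere. Then apply $x\mapsto\sigma(x^{(2)})e_1$ and translate by $-e_1$. The leaders are now at $v^j_ie_1$, and all other tokens are at $-e_1$.

This step has cost $(\lceil M/(2r)\rceil+16r+6,\ 13)$.

### 4.4 Collapse

Use the hardmax layer with $\rho=\alpha=1$ and $A=-e_1e_1^\top$. On the first axis, it adds the smallest token of the sequence to each positive token, and the largest token to each negative one.

If $m^j<n^j$, leader $i$ moves to $v^j_i-1=\iota^j_i$, and every other token moves to $-1+\max_iv^j_i=\max_i\iota^j_i$. If $m^j=n^j$, leader $i$ moves to $v^j_i+v^j_1=\iota^j_i$. In both cases (C) holds.

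### 4.5 Interpolation

Apply $\Lambda$ and carry out the pending translation. By (C), the resulting transformer solves Problem 1.1. The cost of this step is
$$\big((d-1)\lceil M/(2d)\rceil+35d+1,\ 13\big)\qquad\text{or}\qquad(M+3,\ 4).\tag{4.2}$$

### 4.6 Overall construction and complexity estimate

With $r=d$ and the first option in (4.2), the total size is at most
$$d\Big\lceil\frac M{2d}\Big\rceil+\Big\lceil\frac N{2d}\Big\rceil+67d+14\le\frac M2+\frac N{2d}+68d+15 .$$
With $r=2$ and the second option, it is at most
$$\lceil N/4\rceil+\lceil M/4\rceil+M+80\le(5M+N)/4+82.$$
In both cases there are at most $40$ stages. Each of the two active SA layers follows an FF layer, so the number of blocks equals the number of FF layers. The better of the two constructions thus has at most $K_{\rm hard}/p+40$ blocks. ∎

## 5 Proof of Theorem 1.4

We keep the codes $\iota^j_i$ and the goal (C). Softmax attention makes the separation cheaper, but it requires a different collapse.

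### 5.1 Softmax separation

For a nonempty finite set $S\subset(0,\infty)$, put
$$\phi_S(s)=\frac{\sum_{t\in S}te^{st}}{\sum_{t\in S}e^{st}}.$$
The next lemma is a qualitative form of the separation results in [4, 5].

**Lemma 5.1.** *Given a finite family of such sets, there are $\xi,\alpha>0$ such that $(t,S)\mapsto t+\alpha\phi_S(\xi t)$ is injective on the pairs with $S$ in the family and $t\in S$.*

*Proof.* The function $\phi_S$ is the logarithmic derivative of $\sum_{t\in S}e^{st}$. If $\phi_S\equiv\phi_{S'}$, the two sums are proportional, and $S=S'$ by linear independence of exponentials.

For $S\ne S'$ and $t\in S\cap S'$, the analytic function $\xi\mapsto\phi_S(\xi t)-\phi_{S'}(\xi t)$ therefore has at most countably many zeros. Choose $\xi>0$ outside all these zero sets. Pairs with the same $t$ are then separated for every $\alpha>0$. Pairs with different $t$ are separated for small $\alpha$. ∎

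Apply (4.1), followed by the SA layer with $\rho=1$, this $\alpha$, and $A=\tau\xi e_1e_1^\top$. Token $t$ of $S^j$ moves to $(t+\alpha\phi_{S^j}(\xi t))e_1$. All tokens are now distinct, at cost $(1,1)$.

### 5.2 Softmax leader selection

Set $\kappa_j=n^j\iota^j_1$ and
$$f_j(q)=\frac{\kappa_je^{q\kappa_j}}{e^{q\kappa_j}+n^j-1}.$$
Then $f_j(0)=\iota^j_1$. If $m^j\ge2$, then $n^j\ge2$, so $f_j(q)\to\kappa_j>2$ as $q\to\infty$. Since $\iota^j_1<\iota^j_i<2$ for $2\le i\le m^j$, there are $q^j_i>0$ with $f_j(q^j_i)=\iota^j_i$.

Fix $Z\ge\max_j\kappa_j$. Apply Proposition 3.7 with $z=\kappa_j$ at the first leader of sequence $j$, with $z=2Z+q^j_i$ at its other leaders, and with $z=0$ elsewhere. Then apply, in order,
$$x\mapsto\sigma(x^{(2)})e_1,\qquad x\mapsto x+(e_2-e_1)\sigma(x^{(1)}-2Z),\qquad x\mapsto x-2e_1\sigma(x^{(1)}-Z).$$
Sequence $j$ becomes
$$\big(\kappa_je_1,\ q^j_2e_2,\dots,q^j_{m^j}e_2,\ 0,\dots,0\big).\tag{5.1}$$
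This step has cost $(\lceil M/(2r)\rceil+16r+7,\ 14)$ and leaves no pending translation.

### 5.3 Softmax collapse

Use the SA layer with $\rho=0$, $\alpha=1$ and $A=\tau e_1e_2^\top$. Its weights are proportional to $\exp(x_i^{(2)}x_l^{(1)})$. By (5.1), the first coordinate of its $i$-th output is $f_j(x_i^{(2)})$.

The first leader and all non-leaders have $x_i^{(2)}=0$, so they receive exactly the same value $\iota^j_1$. Leader $i\ge2$ receives $\iota^j_i$. The layer $x\mapsto\sigma(x^{(1)})e_1$ now gives (C), at cost $(1,1)$.

We finish as in Section 4.5. With $r=d$ and the first option in (4.2), the total size is at most
$$d\lceil M/(2d)\rceil+51d+10\le M/2+52d+10.$$
With $r=2$ and the second option, it is at most $\lceil M/4\rceil+M+44\le5M/4+45$. There are at most $29$ stages, which proves the theorem. ∎

## 6 Proof of Theorem 1.5

### 6.1 Arbitrary inputs

We first remove redundant parameters. Multiplying the input of an FF or SA layer by a scalar gives a layer of the same kind. An FF layer with $\eta\ne0$ is a scalar multiple of one with $\eta=1$. Moving these scalars from the input towards the output, we may assume that every $\eta$ lies in $\{0,1\}$, at the price of one scalar factor at the end. Inactive SA layers commute with scalars and remain inactive.

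By homogeneity of $\sigma$, we may also assume that one entry of each vector $(u_i,b_i)$ equals $\pm1$. If this vector is zero, we first replace the neuron by one with $w_i=0$ and $b_i=1$. A neuron is then described by $2d$ real numbers and a discrete choice. An active SA layer is described by $2d+3$ real numbers.

Now fix all discrete data:

- the layer widths and the positions of the active SA layers;
- the values of $\eta$ and the normalizations;
- the indices of the tokens that produce the $M$ outputs;
- for hardmax attention, all sets of maximizing indices.

There are countably many choices. For each of them, the output vector in $\mathbb R^{dM}$ is a locally Lipschitz function of $1+2dK+(2d+3)L_{\rm att}$ real variables. If this number is less than $dM$, the image has measure zero. Outside a countable union of null sets, we therefore have
$$dM\le1+2dK+(2d+3)L_{\rm att}.$$
Since $d\ge2$, part (1) follows.

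### 6.2 Collinear one-token inputs

On one-token sequences, an SA layer is multiplication by $\rho+\alpha$. It can be absorbed as above, so attention contributes no parameters.

Number the neurons layer by layer. The tokens seen by neuron $i$ lie in $\operatorname{span}(e_1,w_1,\dots,w_{i-1})$. Successively for $i\le\min\{d,K\}$, replace $u_i$ by its orthogonal projection onto this span and write
$$u_i=\lambda_0e_1+\sum_{l<i}\lambda_lw_l .$$
Normalize $(\lambda,b_i)$ in place of $(u_i,b_i)$. Neuron $i$ is then described by $d+\min\{i,d\}$ real numbers. The same argument gives, for almost all outputs,
$$dM\le1+dK+\sum_{i=1}^K\min\{i,d\}.$$

If $K\ge d$, the sum equals $dK-d(d-1)/2$, so $K\ge M/2+d/4-1/2$. If $K<d$, the sum is at most $dK/2$, so $K\ge2M/3-1/3$. Either inequality implies part (2). ∎

## 7 Proof of Theorem 1.7

### 7.1 Separation of prefixes

Apply (4.1), and then the causal version of the layer in Section 5.1. Choose its parameters by Lemma 5.1, applied to the token sets of all prefixes. The output at a prefix $P$ is $t_1(P)e_1$, where the number $t_1(P)>0$ determines the last token of $P$ and its set of tokens. Since tokens are not repeated, it also determines the length of $P$.

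As $P'$ runs over the prefixes of $P$, the values $t_1(P')$ are distinct. Their set determines $P$, because it gives the token at each position. A second causal layer from Lemma 5.1, applied to these sets, therefore gives outputs $t_2(P)e_1$ with $t_2$ injective on $\mathcal P$.

Counting an identity FF layer between the two SA layers, this step has cost $(1,2)$.

### 7.2 Few prescribed positions

Apply Proposition 3.8 to $y(\mathcal P)\cup\{y_0\}$, which has at most $M+1$ points. Apply Proposition 3.7 with
$$z(t_2(P))=\begin{cases}\iota(y(P))+\iota(y_0)&\text{if }y(P)\ne y_0,\\0&\text{otherwise.}\end{cases}$$
Then $|z(t_2(P))-\iota(y_0)|=\iota(y(P))$ for every $P$. Two neurons place this value on the first axis, and $\Lambda$ followed by the pending translation gives $y(P)$.

The two options have total size at most $(M+1)/2+52d+8$ and $5M/4+44$, respectively. There are at most $28$ stages. This proves part (1).

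### 7.3 Few change points

Enumerate the change points $P_1,P_2,\dots$ in order of nondecreasing length. For $P\in\mathcal P$, let $\nu(P)$ be the largest index of a change point that is a prefix of $P$. Then $y(P)=y(P_{\nu(P)})$.

Apply Proposition 3.7 with $r=2$, with $z=\nu$ at $P_\nu$, and with $z=0$ elsewhere. Two more neurons move each token to $(1+z)e_1$. Now use a causal SA layer with $\rho=0$, $\alpha=1$ and $A=\xi e_1e_1^\top$. All tokens are positive, so this layer converges to the running maximum as $\xi\to\infty$. For large $\xi$, its output at $P$ lies on the first axis within $1/4$ of $(1+\nu(P))e_1$.

Take $\iota$ and $\Lambda$ from the second option of Proposition 3.8, applied to $y(\mathcal P)$. Let $\chi$ be piecewise linear with at most $2M$ breakpoints, constant near $-\infty$, and equal to $\iota(y(P_\nu))$ on each interval $[\nu+3/4,\nu+5/4]$. Apply $x\mapsto x+\chi(x^{(1)})e_2$, then $x\mapsto\sigma(x^{(2)})e_1$, then $\Lambda$ and the pending translation. The output at $P$ is exactly $y(P)$.

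The total size is at most
$$1+(\lceil M/4\rceil+36)+2+2M+1+(M+3)\le13M/4+44,$$
and there are at most $21$ stages. This proves part (2). ∎

## 8 Conclusion

### 8.1 Summary of results

In the worst case, exact interpolation with softmax transformers costs half a neuron per output token, plus a term of order $\min\{d,M\}$. The neurons can be arranged in layers of any width, and two attention layers suffice for any number of sequences of any length. For causal softmax attention, the complexity is controlled by the number of prescribed positions or of change points.

### 8.2 Perspectives and open questions

**Hardmax attention.** Our upper and lower bounds differ by $N/(2d)+\mathcal O(d)$ neurons. We do not know whether the term $N/(2d)$, which is spent on separation, is necessary.

**Storage in attention layers.** Corollary 1.6 is a worst-case statement. For given inputs, Theorem 1.5(1) shows that the constant $1/2$ is optimal whenever $L_{\rm att}=o(M)$. It leaves open whether linearly many attention layers can lower this constant when all inputs are long.

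**Parameter norms.** Our construction magnifies small deviations, and its weights can be very large. We give no bound on them. It would be interesting to know how the optimal depth changes when the weights are bounded in terms of the separation of the data.
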